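# The Limits of Rounding in Average-Case Active Learning with Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes showed that greedy active learning, run on a rounded prior, has approximation ratio $O(\ln(nK))$. Here $n$ is the number of hypotheses and $K$ is the ratio of the largest query cost to the smallest. For every $K$, we determine up to a constant factor the best ratio achievable by any rounding computed from the prior and the costs. It is $(1+o(1))\ln(n^2K)$ when $\ln K\le n^{o(1)}$, and it grows to $\Theta(\sqrt n)$ when costs are unrestricted. The lower bound is unconditional, needs only binary queries and two cost values, and also applies to criteria such as information gain. Randomized rounding does not improve on $\sqrt n$ for the greedy algorithm. In contrast, a rounding that knows how cheaply each pair of hypotheses can be separated achieves $O(\log n)$.

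## 1 Motivation

Consider a game of twenty questions in which every question has a price. The guesser always buys the question that best divides the remaining probability per unit spent. She has a coach, who cannot change this habit but may misreport the odds before play begins. The coach knows the true odds and the price list, but not which objects each question tells apart. How much can he help?

He has two mistakes to avoid.

- **Odds that are too steep.** If each unlikely object is reported to be far likelier than the next, the guesser may rule them out a few at a time, although a handful of questions would dispose of them all.
- **Odds that are too flat.** If unlikely objects are promoted too far, the guesser may work through many of them before checking the object that is actually likely.

With equal prices there is a good compromise. Very rare objects contribute almost nothing to the expected bill, so the coach can call them equally likely. This is the rounding trick of Kosaraju et al. [11]. With unequal prices, a rare object may be expensive enough to account for most of the bill, and the coach cannot tell which object this is.

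Guillory and Bilmes [8] adapted the trick to costs and obtained a guarantee that depends on the spread of the costs. They suspected that their rounding needs this dependence and left open whether a more refined method avoids it. Different algorithms have since avoided it [9, 14, 17]. We settle how far rounding itself can go. No coach of the kind described can remove the dependence, and we find the order of the best possible guarantee. We also identify a piece of extra information that lets the coach remove it.

## 2 Preliminaries

We use the model of [8]. There is a set $H$ of $n$ objects with a positive prior $\pi$, and a finite list of questions. Question $q$ has cost $c_q>0$ and gives the answer $q(h)$ on object $h$. We call the values $q(h)$ the *table*. Every two objects are separated by some question.

A query tree $T$ asks questions until one object remains. If $c_T(h)$ is the cost of the path to $h$, then
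$$C(T,\pi)=\sum_h\pi(h)c_T(h).$$
Let $T^*$ be an optimal tree, $C^*=C(T^*,\pi)$ and $c^*(h)=c_{T^*}(h)$. The *ratio* of $T$ is $C(T,\pi)/C^*$. Scaling $\pi$ does not change ratios, so we sometimes leave it unnormalized.

Let $w$ be any positive function on $H$. We call $\pi$ *mass* and $w$ *weight*. For a version space $S$ and a question $q$, let $S^j$ be the objects of $S$ with answer $j$. The *shrinkage* is
$$\Delta_q(S)=w(S)-\sum_j\frac{w(S^j)^2}{w(S)},\qquad \Delta_q(\emptyset)=0 .$$
Thus $w(S)\Delta_q(S)$ is the sum of $w(h)w(h')$ over the ordered pairs in $S$ that $q$ separates. The *greedy tree* $T^w$ always asks a question maximizing $\Delta_q(S)/c_q$. All our bounds hold however ties are broken.

**Theorem 1** (Guillory and Bilmes [8]). *For a normalized prior, $T^\pi$ has ratio at most $12\ln(1/\min_h\pi(h))$. There are weights $w$, computed from $\pi$ and the costs, for which $T^w$ has ratio at most $108\ln(nc_{\max}/c_{\min})$.*

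A *blind rounding* is any function from the prior and the list of costs to weights $w$. It does not see the table, and it need not be efficiently computable. Let $\alpha(n,K)$ be the infimum, over blind roundings, of the worst ratio of $T^w$ on instances with $n$ objects and $c_{\max}/c_{\min}\le K$.

We identify a node of $T^w$ with its version space $S$. At an internal node, $c(S)$ and $\Delta(S)$ are the cost and shrinkage of the question asked, and $\rho(S)=\Delta(S)/c(S)$. For $h\in S$, let $E_h(S)$ be the set that this question eliminates when $h$ is the target. Summing over internal nodes, $C(T^w,\pi)=\sum_Sc(S)\pi(S)$.

**Lemma 1.** *For every question $q$:*

*(a) If $S'\subseteq S$, then $\Delta_q(S')\le\Delta_q(S)$.*

*(b) For every answer $j$, $\;w(S)-\max_iw(S^i)\le\Delta_q(S)\le2(w(S)-w(S^j))$.*

*(c) If $q$ gives one answer throughout $A\subseteq S$ and another throughout $A'\subseteq S$, then $\Delta_q(S)\ge\min\{w(A),w(A')\}$.*

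*Proof.* Part (a) is Lemma 2 of [8]. Part (b) follows from $w(S^j)^2\le\sum_iw(S^i)^2\le w(S)\max_iw(S^i)$. For (c), apply (b) to $A\cup A'$ and use (a). ∎

**Lemma 2.** *Let $x_0\ge x_1\ge\dots\ge x_k\ge0$ and $0<a\le b$. The sum of $1-x_{i+1}/x_i$ over the indices $i<k$ with $a\le x_i\le b$ is at most $1+\ln(b/a)$.*

*Proof.* These indices are consecutive. The last term is at most $1$, and each other term is at most $\ln(x_i/x_{i+1})$. ∎

## 3 Cost Dependent Lower Bound

**Theorem 2.** *Let $r=\min\{\sqrt n,\;1+\log_nK\}$. As $n\to\infty$, uniformly in $K\ge1$,*
$$\alpha(n,K)=\Theta\big(r\ln(2+n/r^2)\big).$$
*If $\ln K\le n^{o(1)}$, then $\alpha(n,K)=(1+o(1))\ln(n^2K)$.*

We prove the lower bounds here and the upper bounds in Section 4. The plan is to fix a prior with many levels. If the weights fail to drop between two consecutive levels, we use the costs to make that pair of levels dominate the objective. If they drop everywhere, we lead the greedy algorithm down a long path.

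The argument uses very little about shrinkage. The *balance* of a yes or no question at $S$ is the weight of the lighter of its two parts. A tree is *$w$-balanced* if, at each node, no question of the same cost as the one asked has larger balance. This places no restriction on how different costs are compared. The tree $T^w$ is $w$-balanced, as is the tree built by any score that increases strictly with the information gain under $w$ at fixed cost.

**Theorem 3.** *Let $\beta,s,N,d$ be positive integers with*
$$\beta\ge\max\{8,\log_2n\},\quad N\ge48\beta s,\quad d\ge2,\quad dN<n,\quad sK\ge(\beta N/s)^{d-1}.$$
*There is a prior on $n$ objects, and a list of $4n$ costs from $\{1,K\}$, with the following property. For every $w$ there is a table of yes or no questions on which every $w$-balanced tree has ratio at least*
$$\min\left\{\frac\beta9,\ \Big(1-\frac7\beta\Big)\Big((d-1)\ln\frac N{24\beta s}+\ln s\Big)\right\}.$$

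The prior is as follows. Level $L_0$ is a single object $h_0$ of mass $p_0=1$. For $1\le\ell\le d$, level $L_\ell$ has $N$ objects, each of mass
$$p_\ell=\frac1s\Big(\frac s{\beta N}\Big)^{\ell}.$$
Any remaining objects get masses small enough that $\pi(H\setminus\{h_0\})\le2/\beta$. Put $s_0=1$ and $s_\ell=s$ for $\ell\ge1$. For $0\le\ell<d$,
$$\pi(L_{\ell+1})=s_\ell p_\ell/\beta,\qquad s_\ell^2p_\ell K\ge1.\tag{1}$$

The cost list has $2n$ entries equal to $1$ and $2n$ equal to $K$. Entries not used by a table are filled with constant questions.

Every other question asks whether the target lies in some set, and we identify the question with that set. A *kit* for a nonempty set $D$ consists of $D$ and $\lceil\log_2|D|\rceil\le\beta$ subsets of $D$ that separate all its pairs. A kit has at most $|D|$ questions. The empty set needs no kit.

Now fix $w$. Let $A_\ell$ consist of the $s_\ell$ objects of least weight in $L_\ell$, and let $\theta_\ell$ be the largest weight in $A_\ell$. Call $w$ *flat at $\ell$* if $L_{\ell+1}$ contains $\beta s_\ell$ disjoint sets, each of weight greater than $\theta_\ell$.

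**Lemma 3.** *If $w$ is flat at some $\ell\in\{0,\dots,d-1\}$, then on some table every $w$-balanced tree has ratio at least $\beta/9$.*

*Proof.* Write $a=s_\ell$ and $p=p_\ell$, and call the $\beta a$ disjoint sets *groups*. Let $J$ contain all objects outside $A_\ell$, the groups and $\{h_0\}$.

- At cost $K$, provide a kit for each group and the singleton $\{h\}$ for each $h\in A_\ell$.
- At cost $1$, provide a kit for $J$ and, if $\ell\ge1$, the singleton $\{h_0\}$.

One strategy asks $\{h_0\}$ (if $\ell\ge1$), then $J$, then the singletons of $A_\ell$, then the groups. After a yes it finishes with the corresponding kit. The questions of cost $1$ contribute at most $2(1+2/\beta)+(2/\beta)\beta\le5$. By (1),
$$C^*\le5+ap\cdot aK+\frac{ap}\beta(a+\beta a+\beta)K\le5+4a^2pK\le9a^2pK.$$

Now follow any $h\in A_\ell$ down a $w$-balanced tree. Call a group *intact* if it lies wholly in the version space. While two groups are intact, each has balance greater than $\theta_\ell$, so no singleton of $A_\ell$ is asked. Kits for $J$ and $\{h_0\}$ leave all groups intact, and a question from the kit of one group affects no other group.

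Hence $\beta a-1$ questions of cost $K$ are asked before only one group is intact. One more is needed to separate that group from $h$. The tree therefore costs at least $ap\cdot\beta aK$. ∎

**Lemma 4.** *If $w$ is flat at no $\ell\in\{0,\dots,d-1\}$, then on some table every $w$-balanced tree has ratio at least the second term in Theorem 3.*

*Proof.* We first show that the weights decay. For $0\le\ell<d$ let
$$Y_{\ell+1}=\{h\in L_{\ell+1}\setminus A_{\ell+1}:w(h)\le\theta_\ell\}.$$
Fewer than $\beta s_\ell$ objects of $L_{\ell+1}$ weigh more than $\theta_\ell$, so $|Y_{\ell+1}|\ge N-s-\beta s\ge N/2$.

Pack $Y_{\ell+1}$ into sets one object at a time, closing a set once its weight exceeds $\theta_\ell$. Each closed set weighs at most $2\theta_\ell$, and fewer than $\beta s_\ell$ sets are closed. Also, every object of $Y_{\ell+1}$ weighs at least $\theta_{\ell+1}$. Therefore
$$w(Y_{\ell+1})\le2\beta s_\ell\theta_\ell,\qquad\theta_{\ell+1}\le\frac{4\beta s_\ell}N\theta_\ell\le\frac{\theta_\ell}2 .$$
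Summing a geometric series gives
$$\sum_{j>\ell}w(Y_j)\le4\beta s\,\theta_\ell\quad(\ell\ge1),\qquad\sum_{j\ge2}w(Y_j)\le\frac{16\beta^2s}N\theta_0\le\frac{\beta\theta_0}3.\tag{2}$$

*Blocks.* For $2\le\ell\le d$, sort $Y_\ell$ by nonincreasing weight. Let $\sigma=4\beta s$ if $\ell<d$, and $\sigma=0$ if $\ell=d$. When $u$ objects of $Y_\ell$ remain, put the next
$$b=2+\lfloor(u+\sigma)/\beta\rfloor$$
objects into a *block*. Stop when $b>u$.

To count blocks, track $v=u+\sigma+2\beta$. Initially $v\ge N/2$. Since $b\le v/\beta$, each block multiplies $v$ by at least $1-1/\beta$. At the end $u<v/\beta$, so $v\le2(\sigma+2\beta)$. Level $\ell$ thus gives at least $(\beta-1)\ln\frac N{4\sigma+8\beta}$ blocks. The total is at least
$$(\beta-1)\Big((d-1)\ln\frac N{24\beta s}+\ln s\Big).\tag{3}$$

*The table.* Let $X$ be the union of the blocks, listed level by level. Weights are nonincreasing along this list. Divide $X$ into $X_1,\dots,X_\beta$ by position modulo $\beta$, and let $J=H\setminus(X\cup\{h_0\})$. At cost $1$, provide every block, a kit for each $X_i$, and a kit for $J$. Asking $X_1,\dots,X_\beta,J$ and then finishing with a kit shows that
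$$C^*\le(\beta+1)(1+2/\beta)+2\le\beta+6.$$

*Blocks are preferred.* Let $D$ be a block with first object $x$, and let $t$ be the total weight of the objects after $x$ in $X$. Suppose $D$ was formed with parameters $u,\sigma,b$, and let $y$ be its last object. By (2), the objects after $D$ weigh at most $(u-b+\sigma)w(y)$ in total. Since $w(y)\le w(D\setminus\{x\})/(b-1)$,
$$t\le\frac{u+\sigma-1}{b-1}\,w(D\setminus\{x\})<\beta\,w(D\setminus\{x\}).$$

Let $X_i'$ be the part of $X_i$ at or after $x$. Its first object weighs at most $w(x)$. Each later object weighs at most the average of the $\beta$ consecutive objects of $X$ ending at it. These windows are disjoint and lie after $x$. Hence
$$w(X_i')\le w(x)+t/\beta<\min\{w(D),w(h_0)\}.\tag{4}$$
The comparison with $w(h_0)=\theta_0$ uses $w(x)\le\theta_1\le\theta_0/2$ and (2).

Follow $h_0$ down a $w$-balanced tree. Until a question from the kit of some $X_i$ is asked, the version space meets $X$ in a union of blocks. If any block remains, let $D$ be the first. Its balance is at least $\min\{w(D),w(h_0)\}$, which by (4) exceeds the balance of every question in those kits.

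So no such question is asked while a block remains, and the tree must ask every block. Since $h_0$ has mass $1$, the tree costs at least (3). Finally, $(\beta-1)/(\beta+6)\ge1-7/\beta$. ∎

Lemmas 3 and 4 prove Theorem 3. The prior and costs are fixed before $w$, so the theorem applies to every blind rounding. It remains to choose parameters.

*Proof of the lower bounds in Theorem 2.*

**Case one: $\ln K\le n^{o(1)}$.** Take
$$\beta=\lceil9\ln(n^2K)\rceil,\quad N=\Big\lfloor\frac{n-1}\beta\Big\rfloor,\quad s=\lfloor Ne^{-\gamma}\rfloor,\quad d=1+\Big\lfloor\frac{\ln(sK)}{\ln(\beta N/s)}\Big\rfloor,$$
where $\gamma=\sqrt{\ln\beta\ln n}$. Then $\ln\beta=o(\gamma)$ and $\gamma=o(\ln n)$. For large $n$ we have $2\le d\le\beta$, and all hypotheses of Theorem 3 hold.

Both $\ln(\beta N/s)$ and $\ln(N/(24\beta s))$ are $(1+o(1))\gamma$, and $\ln s=(1-o(1))\ln n$. The second term of Theorem 3 is therefore
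$$(1-o(1))\ln(sK)+\ln s=(1-o(1))\ln(n^2K).$$
The first term is at least $\ln(n^2K)$.

**Case two: general $K$.** If $r<4$, case one applies. Otherwise take
$$s=1,\quad\beta=\lfloor\sqrt n\rfloor,\quad d=\min\{\lfloor r/2\rfloor,\lfloor\sqrt n/100\rfloor\},\quad N=\lfloor(n-1)/d\rfloor .$$
The hypotheses hold for large $n$, since $(\beta N)^{d-1}\le n^{r-2}\le K$. We have $d=\Theta(r)$ and $N/(24\beta)\ge\sqrt n/(25d)\ge4$. So the second term is $\Omega(r\ln(2+n/r^2))$. So is the first, because $r\ln(2+n/r^2)=O(\sqrt n)$ for $r\le\sqrt n$. ∎

## 4 Matching Upper Bound

For moderate $K$, additive rounding is already optimal. To see this with the right constant, we need the first bound of Theorem 1 with leading constant $1$. The proof extends the pair accounting of Adler and Heeringa [1].

**Lemma 5.** *For every $w$ and every query tree $T$,*
$$C(T^w,w)\le\Big(1+\ln\frac{w(H)}{\min_hw(h)}\Big)C(T,w).$$

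*Proof.* Let an internal node $u$ of $T$ have version space $U_u$ and question $q_u$ of cost $c_u$. Put
$$D_u(S)=\Delta_{q_u}(S\cap U_u),\qquad P_u(S)=w(S\cap U_u)D_u(S).$$
Each pair of distinct objects is separated at exactly one node of $T$. At a greedy node $S$ with children $S^j$, classifying the separated pairs by that node gives
$$w(S)\Delta(S)=\sum_u\Big(P_u(S)-\sum_jP_u(S^j)\Big).$$
Each summand is nonnegative, and it vanishes if $D_u(S)=0$. By Lemma 1(a) and the greedy choice, $D_u(S)\le c_u\rho(S)$. Dividing by $\rho(S)$,
$$c(S)w(S)\le\sum_{u:D_u(S)>0}c_u\sum_jw(S^j\cap U_u)\Big(1-\frac{D_u(S^j)}{D_u(S)}\Big).$$

Sum over $S$ and collect the coefficient of $c_uw(h)$ for each $h\in U_u$. It is the sum in Lemma 2 for the values of $D_u$ along the greedy path to $h$. By Lemma 1, these values are nonincreasing and the positive ones lie in $[\min_hw(h),w(H)]$. The result follows from $\sum_uc_uw(U_u)=C(T,w)$. ∎

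**Corollary 1.** *For all $K$, $\;\alpha(n,K)\le(1+o(1))\ln(n^2K)$.*

*Proof.* Normalize $\pi$ and set $w(h)=\pi(h)+\delta$ with $\delta=1/(Kn^2\ln n)$. Paths in $T^*$ have fewer than $n$ questions, and $C^*\ge c_{\min}$. Thus
$$C(T^*,w)\le C^*+\delta n^2c_{\max}\le(1+1/\ln n)C^*.$$
Now use $C(T^w,\pi)\le C(T^w,w)$ and Lemma 5. ∎

For large $K$ the weights must be far from the prior, so we cannot compare costs under $w$ and $\pi$ in this way. We instead bound each greedy question separately, using the standard device of following the heaviest answers down the optimal tree [9, 17].

**Lemma 6.** *Let $S$ be an internal node of $T^w$, let $\emptyset\ne R\subseteq S$, and let $t=\max_{x\in R}c^*(x)$. There is an $x\in R$ such that, for every $h\in S$,*
$$c(S)\le\frac{2t\,w(E_h(S))}{\min\{w(R),\,w(S\setminus\{x\})\}}.$$

*Proof.* For each question $q$, fix an answer of largest weight in $S$, and let $M_q$ be the objects of $S$ giving other answers. By Lemma 1(b), $w(M_q)\le c_q\rho(S)$.

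Follow the fixed answers down $T^*$ to the last node that is reached by some $x\in R$. If this node is a leaf, the sets $M_q$ above it cover $S\setminus\{x\}$. Otherwise, the sets $M_q$ at and above it cover $R$. In both cases the questions lie on the path to $x$, so their costs sum to at most $t$. Hence $\min\{w(R),w(S\setminus\{x\})\}\le t\rho(S)$. Finally, $c(S)=\Delta(S)/\rho(S)$ and $\Delta(S)\le2w(E_h(S))$. ∎

**Lemma 7.** *With $r$ as in Theorem 2, there is a blind rounding with ratio*
$$O\big(r\ln(2+n/r^2)+n^{1/4}\log^5n\big).$$

*Proof.* Add $1/(Kn^2)$ to each value of the normalized prior, and round up to a power of two. No tree becomes cheaper, and as in Corollary 1 the cost of $T^*$ grows by a factor of at most $4$. It suffices to compare $T^w$ with $T^*$ under the new masses, which we again call $\pi$.

*The weights.* Let $M=n^{1/4}$, and let $p(h)$ be $\pi(h)$ rounded up to a power of $M$. Let $p_1>\dots>p_k$ be the distinct values, so $k=O(1+\log_nK)$. Level $\ell$ consists of the $n_\ell$ objects with value $p_\ell$. Give each of them weight $w_\ell$, where $w_k=1$ and
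$$w_\ell=\min\Big\{\frac{p_\ell}{p_{\ell+1}}w_{\ell+1},\ \max\Big\{w_{\ell+1},\frac{W_{\ell+1}}r\Big\}\Big\},\qquad W_\ell=\sum_{j\ge\ell}n_jw_j.$$
Then $w_\ell$ is nonincreasing in $\ell$, and $w_\ell/p_\ell$ is nondecreasing.

We need two properties. First, induction gives $w_\ell\le1+W_{\ell+1}/r$, so $W_\ell+r\le(1+n_\ell/r)(W_{\ell+1}+r)$. By concavity,
$$\ln w(H)\le\ln r+k\ln\Big(1+\frac n{kr}\Big)=O\big(r\ln(2+n/r^2)\big).\tag{5}$$
The last step uses $k=O(r)$ if $r<\sqrt n$, and $\ln(1+x)\le x$ if $r=\sqrt n$.

Second, let $h$ be in level $\ell$. Let $j\ge\ell$ be the first index with $w_j/p_j<w_{j+1}/p_{j+1}$, and let $Z_h$ be the union of the levels after $j$. If there is no such index, let $Z_h=\emptyset$. The strict inequality forces $w_j\ge W_{j+1}/r$. Outside $Z_h$ the ratio $w/p$ is at most its value at $h$. Therefore
$$w(Z_h)\le r\,w(h),\qquad\frac{w(x)}{w(h)}\le M\frac{\pi(x)}{\pi(h)}\quad(x\notin Z_h).\tag{6}$$

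*The cost of a node.* Fix an internal node $S$. For $b\ge1$, let band $b$ consist of the $h\in S$ with $2^{-b}<\pi(h)/\pi(S)\le2^{1-b}$. Objects in one band have equal mass and equal weight. Since $\sum_b1/(2b^2)<1$, some band $B$, with index $b$, has mass at least $\pi(S)/(2b^2)$. Its size $N$ satisfies $N\ge2^b/(4b^2)$. In particular $b=O(\log n)$.

Apply Lemma 6 to the $\lceil N/2\rceil$ objects of $B$ with smallest $c^*$. At least $N/2$ objects $h\in B$ have $c^*(h)\ge t$. Averaging over them and using $\pi(S)\le2^b\pi(h)$,
$$c(S)\pi(S)\le\sum_{h\in B}\pi(h)c^*(h)\cdot\frac{2^{b+2}}N\,w(E_h(S))\Big(\frac2{Nw(h)}+\frac1{w(S\setminus\{h\})}\Big).$$
If $N\ge2$, the second term in parentheses is at most the first. If $N=1$, then $b\le8$. Since $2^b/N^2\le16b^42^{-b}$, the coefficient of $\pi(h)c^*(h)$ is in both cases
$$O\Big(b^42^{-b}\frac{w(E_h(S))}{w(h)}+\frac{w(E_h(S))}{w(S\setminus\{h\})}\Big).$$
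Splitting $E_h(S)$ according to $Z_h$ and using (6), this is
$$O\Big(M\log^4n\,\frac{\pi(E_h(S))}{\pi(S)}+\frac{w(E_h(S)\cap Z_h)}{w(h)}+\frac{w(E_h(S))}{w(S\setminus\{h\})}\Big).$$

*Summing along a path.* Fix $h$ and sum over the nodes whose chosen band contains $h$.

- At these nodes $1\le\pi(S)/\pi(h)\le n^{O(1)}$. By Lemma 2 the first terms sum to $O(M\log^5n)$.
- The sets $E_h(S)$ are disjoint, so by (6) the second terms sum to at most $r$.
- All weights are at least $1$, so by Lemma 2 the third terms sum to at most $1+\ln w(H)$.

Together with (5), this proves the lemma. ∎

For $r\le n^{1/3}$, Corollary 1 gives $O(r\ln n)=O(r\ln(2+n/r^2))$. For $r>n^{1/3}$, the last term in Lemma 7 is $O(r)$. This completes the proof of Theorem 2.

## 5 Randomized Rounding

The tables in Section 3 depend on $w$, so one might hope to escape them by choosing $w$ at random. With unrestricted costs this gains at most a constant factor. One table in the proof has exponentially many questions.

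**Theorem 4.** *There is a prior and a list of costs such that, for every distribution over weights $w$, there is a fixed table on which $T^w$ has expected ratio $\Omega(\sqrt n)$.*

*Proof.* Let $n$ be large, let $\pi(h_i)=n^{-2i}$ for $0\le i<n$, and let $\Lambda=n^{2n}$. We describe $n+1$ tables, none depending on $w$. The cost list is the concatenation of their cost lists, with unused questions constant. Call two objects *close* if their weights are within a factor of $2$, and let $Q$ be the number of unordered close pairs.

**Case one: $\Pr[Q>n^{3/2}/200]\ge1/2$.** Table $i$ has only singleton questions. The question $\{h_j\}$ costs $1$ for $j<i$, costs $3\Lambda$ for $j=i$, and costs $\Lambda$ for $j>i$. Asking in order of index shows that $C^*\le4\Lambda\pi(h_i)$.

Let $I_i$ count the $j>i$ with $w(h_j)\ge w(h_i)/2$. While $h_i$ and such an $h_j$ both remain, $\{h_j\}$ has at least half the shrinkage of $\{h_i\}$ at a third of the cost. The greedy path to $h_i$ therefore asks all $I_i$ of these questions, and the ratio is at least $I_i/4$. Since $\sum_iI_i\ge Q$, some $i$ has $\mathbb E[I_i]\ge\sqrt n/400$.

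**Case two: $\Pr[Q\le n^{3/2}/200]\ge1/2$.** The last table offers every nonempty $D\subseteq H\setminus\{h_0\}$ at cost $f(|D|)$, where
$$f(x)=1+\frac x{x+\sqrt n}.$$
Asking $H\setminus\{h_0\}$ and then singletons shows that $C^*\le3$.

Suppose the greedy path to $h_0$ asks $D$ at $S$. Then $D\subseteq S$, since $f$ is strictly increasing. Suppose also that $x=|D|\ge\sqrt n$. Removing any $y$ from $D$ multiplies the shrinkage by at least $1-w(y)/w(D)$. The greedy choice thus implies
$$\frac{w(y)}{w(D)}\ge1-\frac{f(x-1)}{f(x)}\ge\frac{\sqrt n}{8x^2}.$$
At least $x/2$ objects of $D$ weigh at most $2w(D)/x$. Their weights lie within a factor of $16x/\sqrt n$, so they fall into at most $5x/\sqrt n$ intervals of ratio $2$. By the Cauchy–Schwarz inequality, $D$ contains at least $x\sqrt n/40-x/2\ge x\sqrt n/50$ close pairs.

The sets asked along the path are disjoint. So when $Q\le n^{3/2}/200$, those of size at least $\sqrt n$ eliminate at most $n/4$ objects. Eliminating the rest takes at least $\sqrt n/2$ questions. The expected ratio is at least $\sqrt n/12$. ∎

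## 6 Answer Dependent Rounding

We now show that the obstacle is blindness. A single fixed weight vector suffices if it may depend on the table.

**Theorem 5.** *Given $\pi$ and, for each pair of objects, the cost of the cheapest question separating them, one can compute in polynomial time weights $w$ for which $T^w$ has ratio $O(\log n)$. Conversely, there is an instance on which $T^w$ has ratio at least $\frac12\log_2n$ for every $w$.*

Assume that $n\ge4$ and $\pi$ is normalized. A *$t$-class* is a maximal set of objects on which all questions of cost at most $t$ are constant. The given pairwise costs determine these classes, which become finer as $t$ grows.

Let $\kappa(h)$ be the least $t$ for which $\{h\}$ is a $t$-class. Every tree pays at least $\kappa(h)$ to identify $h$. The tree that always asks a cheapest splitting question pays at most $n\kappa(h)$. Rescale costs so that $\sum_h\pi(h)\kappa(h)=1$. Then $1\le C^*\le n$. Define
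$$\pi_t(A)=\pi(A)+\frac{|A|}{n^6t}.$$
To construct $w$, give $H$ weight $1$ and visit the pairwise costs $t$ in increasing order. At each one, divide the weight of each current class among its $t$-classes in proportion to $\pi_t$. At the end all classes are singletons.

**Lemma 8.** *Let $t>0$, let $V$ be a $t$-class, and let $\lambda=w(V)/\pi_t(V)$. Every $\tau$-class $A\subseteq V$ with $\tau\ge t$ has $w(A)\ge\lambda\pi_\tau(A)$. Every $E\subseteq V$ satisfies*
$$\lambda\pi(E)\le w(E)\le\lambda\Big(\pi(E)+\frac1{n^5t}\Big).$$

*Proof.* Let $A_\tau$ be the $\tau$-class of a fixed object. The ratio $w(A_\tau)/\pi_\tau(A_\tau)$ increases with $\tau$ between splits, and by construction it does not jump at a split. This proves the first claim. Letting $\tau\to\infty$ gives the lower bound on $w(E)$. Applying that bound to $V\setminus E$ gives the upper bound. ∎

*Proof of Theorem 5.* Call an internal node $S$ *significant* if $c(S)\pi(S)\ge1/n$. The other nodes contribute at most $1\le C^*$ in total. Fix a significant node, write $c=c(S)$, and let
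$$B=\{h\in S:\pi(h)\ge\pi(S)/(2n)\}.$$
Then $\pi(B)\ge\pi(S)/2$.

*Comparing weight and mass.* Put $t=c/n^3$, and let $V$ be the $t$-class maximizing $w(S\cap V)$. Let $V'$ be another $t$-class meeting $S$, and let $t'\le t$ be the cost of the cheapest question separating $V$ from $V'$. By Lemma 1(c) and the greedy choice, $w(S\cap V')\le t'\Delta(S)/c$. Summing over $V'$ and using $\Delta(S)\le w(S)$,
$$w(S\setminus V)\le\Delta(S)/n^2,\qquad w(S)\le2w(S\cap V).\tag{7}$$

The sets $V$ and $V'$ lie in one $(t'/2)$-class. Applying Lemma 8 to that class, with its constant $\lambda'$,
$$\lambda'\pi(S\cap V')\le w(S\cap V')\le\frac{2t'}cw(S\cap V)\le\frac{2t'}c\lambda'\Big(\pi(S)+\frac2{n^5t'}\Big).$$
Since $1/c\le n\pi(S)$, this gives $\pi(S\cap V')\le(2/n^3+4/n^4)\pi(S)<\pi(S)/(2n)$. Hence $B\subseteq V$.

Now apply Lemma 8 to $V$, with its constant $\lambda$. Since $1/(n^5t)\le\pi(S)$, (7) gives
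$$w(S)\le4\lambda\pi(S),\qquad\frac{w(E)}{w(S)}\ge\frac{\pi(E)}{4\pi(S)}\quad(E\subseteq B).\tag{8}$$

*The cost of a node.* We claim that
$$c\,\pi(S)\le512\sum_{h\in B}\pi(h)c^*(h)\frac{w(E_h(S))}{w(S\setminus\{h\})}.\tag{9}$$
If some $h$ has $\pi(h)\ge\pi(S)/8$, then $h\in B$ and $w(h)\ge w(S)/32$. Lemma 6 with $R=\{h\}$ gives (9).

Otherwise, let $t^*$ be a median of $c^*$ on $B$ with respect to $\pi$, and let $R=\{x\in B:c^*(x)\le t^*\}$. For each $x\in R$ we have $\pi(R\setminus\{x\})\ge\pi(S)/8$. By (8), the denominator in Lemma 6 is at least $w(S)/32$. Average the resulting bound over the $h\in B$ with $c^*(h)\ge t^*$, whose mass is at least $\pi(S)/4$. This again gives (9).

In particular $c(S)\pi(S)\le512C^*\le512n$ at every node, significant or not. So every question on the greedy path to $h$ costs at most $\tau=512n/\pi(h)$.

*Summing along a path.* Let $S$ be significant and $h\in B$. By (7) and Lemma 1(b), $w(S\setminus V)\le2w(S\setminus\{h\})/n^2$. Hence $S\cap V$ contains an object other than $h$. Its $\tau$-class lies in $V$, since $\tau\ge t$. It also lies in $S\setminus\{h\}$, since no question on the path to $h$ costs more than $\tau$. Lemma 8 gives
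$$w(S\setminus\{h\})\ge\frac\lambda{n^6\tau}=\frac{\lambda\pi(h)}{512n^7}.$$
We also have $\lambda\pi(h)\le w(h)\le w(S)\le8n\lambda\pi(h)$. Therefore
$$\frac1{2^{12}n^8}\le\frac{w(S\setminus\{h\})}{w(h)}\le8n.$$
For fixed $h$, Lemma 2 now shows that the fractions in (9) sum to $O(\log n)$. This proves the upper bound.

For the converse, take any $n$ vectors in $\mathbb F_2^k$ with the uniform prior. Offer every nonzero parity at cost $1$, and a question that names the object at cost $2$. Each pair is separated by more than half of the nonzero parities. So for every $w$ and every $S$ with $|S|\ge2$, some parity has more than half the shrinkage of the naming question. The greedy tree is therefore binary and costs at least $\log_2n$, while $C^*\le2$. ∎

## 7 Related Work

| | Method | Costs | Ratio |
|---|---|---|---|
| Kosaraju et al. [11] | greedy, one blind rounding | $K=1$ | $O(\log n)$ |
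| Dasgupta [5] | greedy, no rounding | $K=1$ | $\Omega(n)$ |
| Guillory and Bilmes [8] | greedy, one blind rounding | any $K$ | $\le108\ln(nK)$ |
| Gupta et al. [9] | not greedy | any $K$ | $O(\log n)$ |
| Zhuo and Nagarajan [17] | score using mass and count | any $K$ | $\le8(1+\ln n)$ |
| This paper | best blind rounding | $\ln K\le n^{o(1)}$ | $(1+o(1))\ln(n^2K)$ |
| This paper | best blind rounding | any $K$ | $\Theta(r\ln(2+n/r^2))$ |
| This paper | best randomized blind rounding | unrestricted | $\Theta(\sqrt n)$ |
| This paper | best answer dependent rounding | unrestricted | $\Theta(\log n)$ |

*Table 1: Ratios for arbitrary priors. Here $r=\min\{\sqrt n,1+\log_nK\}$.*

The closest lower bounds concern particular weights. Dasgupta [5] gave a rapidly decaying prior on which the unrounded algorithm has ratio $\Omega(n)$. Gupta et al. [9] observed that the algorithms preceding theirs can have ratio $\Omega(n)$ when both costs and probabilities are exponential. Li et al. [12] gave tight bounds for a uniform prior and unit costs. Our Lemma 4 descends from Dasgupta's example and from Johnson's example for greedy set cover [10]. The new step is to build such an example from any weights that escape Lemma 3. The NP-hardness of $o(\log n)$ approximation [3] applies to all efficient algorithms, but does not grow with $K$.

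Our lower bounds concern a method, and the problem itself admits $O(\log n)$ approximations [4, 9, 14, 17]. Those algorithms take account of both the probability and the number of remaining objects or pairs. Theorem 3 explains why one blindly chosen measure cannot replace the two. Theorem 5 gives no better ratio than theirs. Its point is that the original rule attains the same order.

Lemma 5 is needed only for the upper bound. Adler and Heeringa [1] proved it for uniform priors and binary questions. Golovin and Krause [7] stated such a bound through adaptive submodularity, but Nan and Saligrama [13] found an error in the proof. Later analyses in that framework [2, 6] have larger constants or further parameters.

## 8 Implications

The rounding of Guillory and Bilmes is optimal among blind roundings, up to a constant factor, whenever $\ln K\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$. Its dependence on the costs is thus necessary. For unrestricted costs, blind rounding can give a guarantee independent of both the prior and the costs, but the best such guarantee is $\Theta(\sqrt n)$.

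The leading constants are also determined. The constant $12$ in Theorem 1 can be lowered to $1+o(1)$ as $\min_h\pi(h)\to0$. It cannot be lowered further, since the proof of Corollary 1 would then contradict Theorem 2. With unit costs, the best blind rounding has ratio $(2+o(1))\ln n$.

Theorem 3 also covers cost-sensitive splitting scores based on information gain, such as those of Núñez [15] and Tan [16], when they are used to identify an object. Changing how such a score trades gain against cost cannot avoid the lower bound.

## 9 Open Problems

Theorem 4 uses unrestricted costs and exponentially many questions. Can randomized blind rounding beat $\ln(n^2K)$ for moderate $K$? For $\ln K=n^\gamma$ with $0<\gamma<1/2$, we know the order of $\alpha(n,K)$ but not its leading constant. Finally, the constant in Theorem 5 is large. It would be interesting to know whether efficiently computable weights give the greedy tree ratio $(1+o(1))\ln n$ for all priors and costs.

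## References

[1] M. Adler and B. Heeringa. Approximating optimal binary decision trees. *Algorithmica*, 2012.

[2] H. Al-Thani, Y. Cui, and V. Nagarajan. Minimum cost adaptive submodular cover. arXiv:2208.08351.

[3] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, and M. Mohania. Decision trees for entity identification: approximation algorithms and hardness results. *ACM Transactions on Algorithms*, 2011.

[4] F. Cicalese, E. Laber, and A. Saettler. Decision trees for function evaluation: simultaneous optimization of worst and expected cost. *Algorithmica*, 2017.

[5] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

[6] H. Esfandiari, A. Karbasi, and V. Mirrokni. Adaptivity in adaptive submodularity. In *COLT*, 2021.

[7] D. Golovin and A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

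[8] A. Guillory and J. Bilmes. Average-case active learning with costs. In *ALT*, 2009. arXiv:0905.2997.

[9] A. Gupta, V. Nagarajan, and R. Ravi. Approximation algorithms for optimal decision trees and adaptive TSP problems. *Mathematics of Operations Research*, 2017.

[10] D. S. Johnson. Approximation algorithms for combinatorial problems. *Journal of Computer and System Sciences*, 1974.

[11] S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *WADS*, 1999.

[12] R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. In *SODA*, 2020.

[13] F. Nan and V. Saligrama. Comments on the proof of adaptive stochastic set cover based on adaptive submodularity and its implications for the group identification problem. *IEEE Transactions on Information Theory*, 2017.

[14] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Operations Research*, 2020.

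[15] M. Núñez. The use of background knowledge in decision tree induction. *Machine Learning*, 1991.

[16] M. Tan. Cost-sensitive learning of classification knowledge and its applications in robotics. *Machine Learning*, 1993.

[17] Z. Zhuo and V. Nagarajan. A simple approximation algorithm for optimal decision tree. arXiv:2505.15641, 2025.
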